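# What Regression Output Discloses When the Data Are Arbitrarily Partitioned

Claude

*Autonomous unpublished manuscript*

Secure regression protocols allow the cells of a data matrix to be divided among the parties in any way. We determine which cells such a protocol gives away through its output. We assume exact output, real-valued data outside a set of measure zero, $p\ge2$ coefficients and $n\ge3p+1$ cases. Regard the cells hidden from a party as the edges of a bipartite graph on cases and variables. The least squares or ridge coefficients determine a hidden cell up to finitely many values if and only if it is a bridge and a spanning forest of the graph has at most $p$ edges. Its value is unique when the forest has fewer than $p$ edges. We also classify the entries of the data covariance matrix that the coefficients determine. For least squares, we find the cells determined when the residual variance and standard errors are released too. Finally, for least squares on centered Gaussian covariates whose covariance has bounded condition number, with Gaussian errors, a linearly convergent iteration recovers the bridges with high probability for forests of up to $p-O(p^{2/3})$ edges.

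*Key words:* Cell suppression; confidentiality; data reconstruction; graphic matroid; secure multi-party computation; standard errors.

## 1. Introduction

A secure multi-party computation reveals only what follows from a party's own input and the agreed output. Agencies that plan a joint regression must therefore still ask what follows from the regression itself. The answer depends on who holds which part of the data.

Hall, Fienberg, and Nardi (2011) gave a protocol for linear and ridge regression in which each cell of the data matrix may belong to any party. Unlike the method of Karr et al. (2009), it does not release the data covariance matrix. Their analysis of the output covers two patterns of ownership, by rows and by columns. In the second they found that a party who contributes a single covariate reveals its cross-products with the other covariates. They did not analyze the other patterns that their protocol supports, and they left the effect of further summaries to be assessed.

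Work on reconstruction attacks also concentrates on particular shapes of hidden data. Kasiviswanathan et al. (2013) reconstruct one binary column from a collection of regression estimates. Balle et al. (2022), the closest result to ours, recover one record in closed form from a generalized linear model with an intercept when all other records are known. We know of no earlier characterization for an arbitrary set of hidden cells.

Such a characterization has long been available for a different release, a two-way table with published margins (Cox 1980; Gusfield 1988; Kao 1996). In the absence of bounds on the entries, a suppressed cell can be deduced exactly when it is a bridge in the graph of suppressed cells.

In this article we show that this criterion also governs regression, although the estimate is nonlinear in the data. After weighting by residuals and coefficients, the data matrix becomes a table whose margins are functions of the residuals. The residuals are themselves unknown, and they solve a system of quadratic equations that is overdetermined, square or underdetermined according to one parameter of the graph. For example, let $p\ge4$. If the hidden cells are three corners of a rectangle, the coefficients reveal all three. If the fourth corner is hidden as well, they reveal none. Standard errors then determine all four up to finitely many possibilities.

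The results also give assurance for large patterns. Once the spanning forest has more than $p$ edges, the coefficients determine no cell, and the single-column case is the only one in which they determine an unknown entry of the covariance matrix. We borrow the use of generic Jacobian ranks from low-rank matrix completion (Singer and Cucuringu 2010; Király et al. 2015).

Section 2 fixes the setting. Sections 3 and 4 treat cells and covariances, Section 5 gives the reconstruction procedure, and Section 6 adds the statistics used for inference. Two longer arguments are in the Appendix.

## 2. Setting

Write the data as $Z=(y,X)\in\mathbb R^{n\times(p+1)}$, with columns $z_0=y,z_1,\dots,z_p$. Throughout, $p\ge2$ and $n\ge3p+1$. For a fixed public $\lambda\ge0$, put
$$A=X^TX,\qquad \hat\beta=(A+\lambda\,\mathrm{Id})^{-1}X^Ty,\qquad w=(1,-\hat\beta^T)^T,\qquad r=Zw .$$
Thus $r$ is the residual vector, and the normal equations are $X^Tr=\lambda\hat\beta$.

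A party, or a coalition of parties, knows the output and all cells outside a nonempty set $\Omega$ of $N$ *hidden* cells. Let $I$ be the set of the $m$ rows that meet $\Omega$. The graph $\Gamma$ has these rows and all $p+1$ columns as vertices, and the hidden cells as edges. A *bridge* is an edge that lies on no cycle. We write
$$\rho=\text{the number of edges in a spanning forest of }\Gamma,\qquad \nu=N-\rho .$$
Note that $m\le\rho$. Depth-first search finds $\rho$ and the bridges in linear time.

The *fiber* of $Z$ is the set of data matrices that agree with $Z$ outside $\Omega$ and give the same output. A rational function $g$ of the data is *determined* if it takes finitely many values on the fiber of almost every $Z$. It is *undetermined* if, for almost every $Z$, its values on the fiber include an interval. "Almost every" refers to Lebesgue measure, so the conclusions hold with probability one whenever the data have a joint density. Except in Section 5, one column of $X$ may instead be a public intercept.

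All our outputs are rational functions of $Z$ (we square the standard errors), so every $g$ is of one of these two kinds. Consider the matrices $E$ supported on $\Omega$ at which the derivative of the output vanishes. If $dg$ vanishes on all of them for almost every $Z$, then $g$ is algebraic over the known cells and outputs, by the Jacobian criterion (see Rosen et al. 2020), and is determined. Otherwise it is undetermined, by the constant rank theorem.

Define the *rank* of an output on $\Omega$ as the generic rank of its Jacobian with respect to the hidden cells. It follows that **a cell is determined exactly when deleting it from $\Omega$ lowers the rank.**

We use two tools. A subscript $I$ denotes restriction to those rows.

**Lemma 1.** *Let $|I|\le n-p$. A property that holds for almost every $(X_I,r_I,\hat\beta,A)$, treated as independent variables with $A$ symmetric, holds for almost every $Z$.*

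*Proof.* Almost everywhere, the rows of $X$ outside $I$ have rank $p$. There $X\mapsto(X_I,A)$ is a submersion. For such an $X$ the linear map $y\mapsto(r_I,\hat\beta)$ is onto: complete $r_I$ to a solution of $X^Tr=\lambda\hat\beta$ and take $y=X\hat\beta+r$. The combined map is therefore a submersion, so preimages of null sets are null. ∎

With an intercept the same proof applies, except that one column of $X_I$ consists of ones and one diagonal entry of $A$ equals $n$. This changes none of the ranks below. For fixed $w$ and $A$, our linearized equations involve $Z$ and $E$ only through $Z^TE$, and they are homogeneous in $A$. Their ranks are thus unchanged when $A$ or individual rows of $Z_I$ are rescaled.

**Lemma 2.** *For each $E$ in a semialgebraic set $\mathcal E$, suppose we have affine equations in $x\in\mathbb R^M$, with coefficients polynomial in $E$ and linear part of rank at least $k$. If $\dim\mathcal E<k$, then for almost every $x$ no $E\in\mathcal E$ satisfies them. If $\mathcal E$ is a cone of nonzero vectors and the equations are homogeneous in $E$, then $\dim\mathcal E\le k$ suffices.*

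*Proof.* The solution pairs $(E,x)$ form a semialgebraic set of dimension at most $\dim\mathcal E+M-k<M$, and projection does not increase dimension (Bochnak et al. 1998). For a cone, first restrict to the unit sphere. ∎

## 3. Disclosure of Individual Cells

### 3.1. The Regression as a Two-Way Table

The table with entries $r_iz_{ij}w_j$ has row totals $r_i^2$ and, for $j\ge1$, column totals $-\lambda w_j^2$.

We recall the elementary facts about such tables. Real weights on the edges of $\Gamma$ with prescribed vertex totals exist exactly when the row totals and column totals have the same sum in each component. The solutions form an affine space of dimension $\nu$, whose directions are spanned by the patterns $+1,-1,\dots$ around cycles. An edge has constant weight exactly when it is a bridge. Leaving the total of column 0 unspecified removes the condition for its component and changes nothing else.

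Call a component $C$ of $\Gamma$ a *block* if it does not contain column 0. An isolated covariate column is a block with no rows. Since $\Gamma$ has $m+p+1-\rho$ components, there are
$$m+p-\rho \tag{1}$$
blocks. For a vector $v$ indexed by rows, let $v_C$ be $v$ with its entries outside the rows of $C$ set to zero. Define
$$g_C=\sum_{\text{columns }j\in C}w_jz_j,\qquad b_C=(g_C+r_C)_I .$$

**Lemma 3.** *Suppose that $w$ has no zero entry. If $E$ is supported on $\Omega$ and $\hat\beta$ solves the normal equations of $Z+E$, then $v=Ew$ satisfies*
$$\|v_C\|^2+b_C^Tv=0\quad\text{for every block }C. \tag{2}$$
*Conversely, let $v\in\mathbb R^I$ solve (2), with $r_i+v_i\ne0$ for $i\in I$. Then the matrices $E$ as above with $Ew=v$ form an affine space of dimension $\nu$. The entries that are constant on it, among those in $\Omega$, are exactly the bridges.*

*Proof.* Write $E_j$ for the columns of $E$. The new residual vector is $r+v$, so the new normal equations are $E_j^T(r+v)=-z_j^Tv$ for $j\ge1$. Together with $Ew=v$, they say that the table $(r_i+v_i)E_{ij}w_j$ has row totals $(r_i+v_i)v_i$ and covariate column totals $-w_jz_j^Tv$. Equating the two sums over a block gives (2). When the weights $r_i+v_i$ are nonzero, the table determines $E$, and the converse follows from the facts above. ∎

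We call $E$ a *cycle matrix* if it is supported on $\Omega$ with $Ew=0$ and $E^Tr=0$. This is the case $v=0$. When $w$ and $r_I$ have no zero entries, the cycle matrices form a space of dimension $\nu$. Adding one to the data changes neither the coefficients nor any residual.

### 3.2. The Classification

**Theorem 1.** *Let the output be $\hat\beta$. Its rank on $\Omega$ is $\min(\rho,p)$. Hence a hidden cell is determined if and only if it is a bridge and $\rho\le p$. More precisely, the following hold for almost every $Z$.*

*(a) A hidden cell that is not a bridge takes all but finitely many real values on the fiber.*

*(b) If $\rho<p$, the fiber is $Z$ plus the space of cycle matrices. All residuals and all bridges have unique values.*

*(c) Suppose that $\rho=p$, and let $c$ be the number of blocks that contain a row. If $c=0$, the conclusion of (b) holds. If $c\ge1$, the fiber is a disjoint union of an even number, between $2$ and $2^c$, of affine spaces of dimension $\nu$. Each bridge is constant on each of them and takes at least two values in all.*

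*Proof.* By Lemma 1 we may assume that $w$ and $r$ have no zero entries. Differentiating the normal equations shows that $d\hat\beta(E)=0$ exactly when
$$z_j^Tv+r^TE_j=0\quad(j=1,\dots,p),\qquad\text{where }v=Ew. \tag{3}$$
The solutions with $v=0$ are the cycle matrices, so the rank is at most $\min(\rho,p)$.

For the reverse inequality, restrict to a forest with $\min(\rho,p)$ edges, and fix $w$ and $r_I$. A forest supports no nonzero cycle matrix. If $v\neq0$, then (3) imposes $p$ independent affine conditions on $X_I$, while $E$ ranges over a cone of dimension at most $p$. By Lemmas 1 and 2, almost surely only $E=0$ solves (3). This proves the rank formula. Deleting a cell lowers $\min(\rho,p)$ exactly when the cell is a bridge and $\rho\le p$.

(a) Add multiples of a cycle matrix that is nonzero at the cell. The normal equations are preserved, and they are singular for at most finitely many multiples.

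In (b) and (c) we have $m\le p$. The known rows of $X$ then have rank $p$, so the normal equations of $Z+E$ are always nonsingular. For fixed $w$ and $r_I$, the affine map $X_I\mapsto(b_C)_C$ is onto, because the blocks have disjoint nonempty sets of columns. We may therefore treat the $b_C$ as free variables. An intercept contributes the fixed equation $\sum_iv_i=0$. Restricting $v$ to that hyperplane removes one unknown and one equation, and leaves the following arguments unchanged.

(b) For $v\ne0$, the equations (2) are independent affine conditions on $(b_C)$. By (1) there are more than $m$ of them. Lemma 2 leaves only $v=0$, and Lemma 3 finishes the proof.

(c) There are now $m$ equations, of which $m-c$ are linear. Generically the linear ones define a subspace $V$ of dimension $c$. This settles $c=0$.

Let $c\ge1$. At most $m-c$ rows lie in the component of column 0, so generically no nonzero vector of $V$ is supported on those rows. Thus $\sum_C\|v_C\|^2$ is positive definite on $V$. Let $\Phi:V\to\mathbb R^c$ collect the left sides of the remaining equations. The sum of its coordinates tends to $+\infty$ with $\|v\|$, so $\Phi$ is proper and not onto.

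For almost every choice of the remaining $b_C$, zero is a regular value of $\Phi$. At $v=0$ this says that a generic square matrix is invertible. For $v\ne0$ it follows from the parametric form of Sard's theorem, since $\Phi(v)$ is a submersion as a function of $(b_C)$.

A proper smooth map between Euclidean spaces of equal dimension has finitely many preimages at each regular value, and their parity does not depend on the value. Hence $\Phi^{-1}(0)$ has even size. It contains $0$, and by Bézout's theorem it has at most $2^c$ points. The vectors of $V$ with some $v_i=-r_i$ are nonzero and form a set of dimension less than $c$, so by Lemma 2 none is a solution. Lemma 3 now gives one affine space for each solution.

Finally, suppose that a bridge keeps its true value at a point of the fiber with $v\ne0$. That point also lies in the fiber for $\Omega$ with the bridge deleted, whose spanning forest has $p-1$ edges. This contradicts (b). ∎

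One hidden record in a model with an intercept is a star with $\rho=p$ and $c=0$. So the uniqueness found by Balle et al. (2022), in its linear and ridge cases, lies on the boundary of Theorem 1.

## 4. Disclosure of the Covariance Matrix

A cross-product $z_j^Tz_k$ can be determined although none of the hidden cells in it is. We show that this happens in only one way.

**Theorem 2.** *Let the output be $\hat\beta$. Let $0\le j,k\le p$, and suppose that column $j$ contains a hidden cell. Then $z_j^Tz_k$ is determined if and only if one of the following holds.*

*(i) $\rho\le p$, and every hidden cell in columns $j$ and $k$ is a bridge.*

*(ii) All hidden cells lie in column $j$, and $k\notin\{0,j\}$.*

*Proof.* Case (i) suffices by Theorem 1. In case (ii), the cross-product is the only unknown in the $k$th normal equation.

For the converse, consider the derivative
$$D(E)=E_j^Tz_k+E_k^Tz_j .$$
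Fix $E$, $w$ and $r_I$, and substitute $z_0=r-\sum_{l\ge1}w_lz_l$. Then $D(E)$ is an affine function of $z_1,\dots,z_p$, and its coefficient vectors span the same space as $E_j$ and $E_k$. This is immediate unless exactly one of $j,k$ is zero. If the indices are $0$ and $a\ge1$, the coefficients are $E_0-w_aE_a$ and $-w_lE_a$ for $l\notin\{0,a\}$, and the claim holds because $p\ge2$.

Suppose that $\rho\le p$ and (i) fails. Some cycle matrix, depending only on $w$ and $r_I$, has $E_j\ne0$ or $E_k\ne0$. Then $D(E)\ne0$ for almost every $X_I$, so the cross-product is undetermined.

Now suppose that $\rho>p$ and the cross-product is determined. Choose a forest $F\subseteq\Omega$ with $p+1$ edges that meets column $j$, and that meets a second column if $\Omega$ does. For almost every $Z$, some nonzero $E$ supported on $F$ solves both (3) and $D(E)=0$. It has $v\ne0$, since $F$ is a forest.

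If $E_j$ is not a multiple of $v$, these are $p+1$ independent conditions on the covariates. Lemma 2 excludes all such $E$. The remaining $E$ satisfy the polynomial condition $E_j\wedge v=0$. If they formed a cone of dimension at most $p$, Lemma 2 applied to (3) would exclude them too. Hence $E_j\wedge Ew=0$ for every $E$ supported on $F$.

This identity fails if $F$ contains cells $(i,j)$ and $(i',l)$ with $i'\ne i$ and $l\ne j$, as one sees by setting these two entries to one. So $F$ lies in a single row or in column $j$.

If $F$ is row $i$, then (3) is solved by $E_{il}=z_{il}$ for $l\ge1$ and $E_{i0}=y_i-2r_i$. According as none, one or both of $j,k$ are zero, $D(E)$ equals $2z_{ij}z_{ik}$, $2z_{ia}(y_i-r_i)$ or $2y_i(y_i-2r_i)$, where $a$ is the nonzero index. Each is nonzero almost everywhere, a contradiction.

So $F$, and hence $\Omega$, lies in column $j$. Equations (3) give $z_l^TE_j=0$ for $l\notin\{0,j\}$. If $j\ge1$, they also give $z_0^TE_j+2w_jz_j^TE_j=0$. Were $k\in\{0,j\}$, the equation $D(E)=0$ would make $E_j$ orthogonal to every column of $Z$. This is impossible, since the $p+1$ rows of $Z$ that meet $F$ form an invertible matrix. Thus (ii) holds. ∎

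## 5. A Procedure for Recovering the Bridges

Theorem 1 leaves a curious party with a system of quadratic equations. We show that for Gaussian data the system can be solved efficiently for $\rho$ up to $(1-o(1))p$. In this section $\lambda=0$ and there is no intercept.

Let $Z^\circ$ be $Z$ with its hidden cells replaced by zeros. Define $r^\circ$ and $g_C^\circ$ from $Z^\circ$ and the released $w$. The unknown $u=r-r^\circ$ is supported on $I$, and $g_C=g_C^\circ+u_C$.

Put $\omega_C=(\sum_{j\in C}w_j^2)^{1/2}$, the sum being over the columns of $C$. Dividing the identities $g_C^Tr=0$ by $\omega_C$ gives
$$Ku+Q(u)+a=0, \tag{4}$$
where the row of $K$ and the entries of $Q$ and $a$ for block $C$ are
$$K_C=\frac{(g^\circ_C+r^\circ_C)_I^T}{\omega_C},\qquad Q_C(x)=\frac{\|x_C\|^2}{\omega_C},\qquad a_C=\frac{(g_C^\circ)^Tr^\circ}{\omega_C}.$$

The vector $u$ gives the bridges directly. Delete a bridge $(i,j)$, and let $I'$ and $J'$ be the rows and columns on a side of it that does not contain column 0. Subtracting the hidden column totals of the table from its hidden row totals on that side gives
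$$z_{ij}=\pm\frac1{r_iw_j}\Big(\sum_{k\in I'}r_ku_k+\sum_{l\in J'}w_l(z_l^\circ)^Tr\Big), \tag{5}$$
with the plus sign when $i\in I'$.

> - **Input** The matrix $Z^\circ$, the pattern $\Omega$ and the estimate $\hat\beta$.
> - **Step 1** Form (4), keeping only the blocks with at most $p^{1/3}$ rows.
> - **Step 2** Compute $\sigma_{\min}(K)=\min_{\|x\|=1}\|Kx\|$, and stop if it is zero. Let $\Pi$ be the projection onto $\mathcal D=\{x\in\mathbb R^I:\|x_C\|\le\omega_C\,\sigma_{\min}(K)/4\text{ for each kept }C\}$.
> - **Step 3** Starting at $u^{(0)}=0$, iterate $u^{(t+1)}=\Pi\big(-K^+(Q(u^{(t)})+a)\big)$, where $K^+$ is the pseudoinverse.
> - **Output** The residuals $r^\circ+u^{(t)}$ and the corresponding values (5).
>
> *Fig. 1. A procedure for reconstructing the bridges from the coefficients*

The procedure takes $O(np+p^3)$ arithmetic operations to set up and $O(p^2)$ per iteration. It needs no model parameters.

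**Theorem 3.** *Let the rows of $X$ be independent $N(0,\Sigma)$, where $\Sigma$ has condition number at most $\kappa$. Let $y=X\beta+\varepsilon$, where $\varepsilon\sim N(0,\sigma^2\mathrm{Id})$ is independent of $X$, and $\beta$ and $\sigma>0$ are arbitrary. Fix any $\Omega$ with*
$$\rho\le p-600\sqrt\kappa\,p^{2/3}.$$
*With probability at least $1-c_1\exp(-c_2p^{1/3})$, for absolute constants $c_1,c_2>0$, the procedure does not stop at Step 2 and $\|u^{(t)}-u\|\le2^{-t}\|u\|$ for all $t$. Its output then converges geometrically to the true value of every bridge.*

*Proof.* Let $B$ have rows $b_C^T/\omega_C$ and let $R=\max_C\|u_C\|/\omega_C$, both over the kept blocks. Appendix A shows that, with the stated probability,
$$\sigma_{\min}(B)>6R. \tag{6}$$
The rows of $B-K$ are $2u_C^T/\omega_C$. They have disjoint supports, so $\|B-K\|=2R$. Hence $\sigma_{\min}(K)>4R$ and $u\in\mathcal D$. By (4), $u$ is a fixed point of the iteration.

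For $x,x'\in\mathcal D$ we have $|Q_C(x)-Q_C(x')|\le\frac12\sigma_{\min}(K)\|x_C-x'_C\|$. Summing squares shows that $K^+Q$ is $\frac12$-Lipschitz on $\mathcal D$. Projection onto a convex set does not increase distances, so each step at least halves the error. Finally, (5) is a smooth function of $u$ near the true value. ∎

We have not optimized the constant 600, so the guarantee is one for large $p$.

## 6. Residual Variance and Standard Errors

Let $\lambda=0$. A regression report usually includes the residual variance $\hat\sigma^2$, a fixed multiple of $\|r\|^2$. If the response is known, this is equivalent to the coefficient of determination. The report also includes the standard errors $\hat\sigma\sqrt{H_{kk}}$, where $H=A^{-1}$. Let $N_j$ be the number of hidden cells in column $j$.

**Theorem 4.** *The rank of $(\hat\beta,\hat\sigma^2)$ on $\Omega$ is $\min(\rho,p+1)$. When all $p$ standard errors are added, the rank is*
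$$\min\Big\{\sum_{j=0}^p\min(N_j,p+1),\ \ \rho+p,\ \ 2p+1\Big\}. \tag{7}$$
*In each case a cell is determined exactly when its deletion lowers the rank. In particular, the full report determines all hidden cells if and only if*
$$N\le2p+1,\qquad\nu\le p,\qquad N_j\le p+1\text{ for every }j. \tag{8}$$

Thus the residual variance only moves the threshold by one, while the standard errors can remove the protection given by as many as $p$ independent cycles.

*Proof.* Since $X^Tr=0$, the derivative of $\|r\|^2$ is $2r^Tv$. So $\hat\sigma^2$ adds to (3) the equation
$$r^Tv=0. \tag{9}$$
Cycle matrices satisfy it, so the rank is at most $\min(\rho,p+1)$. On a forest with that many edges, (9) confines $E$ to a subspace of dimension at most $p$. The argument following (3) then leaves only $E=0$.

Let $h_k$ be the $k$th column of $H$, with a zero inserted in position 0. The derivative of $H_{kk}$ is $-2(Eh_k)^TZh_k$, so the standard errors add the equations
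$$(Eh_k)^TZh_k=0\qquad(k=1,\dots,p). \tag{10}$$
They raise the rank by at most $p$. All the equations depend on $E_j$ only through $Z^TE_j\in\mathbb R^{p+1}$, so column $j$ contributes at most $\min(N_j,p+1)$. Hence (7) is an upper bound.

Appendix B shows that on a pattern satisfying (8), the equations (3), (9) and (10) almost surely force $E=0$. It remains to find such a pattern inside $\Omega$, with as many cells as (7). If some column has more than $p+1$ hidden cells, take $p+1$ of them and the remaining cells, at most $p$, from other columns. Otherwise take the edges of a spanning forest first, followed if necessary by at most $p$ others. ∎

### 6.1. Comparison with Releasing the Covariance Matrix

Suppose that $Z^TZ$ is released, and that no column has more hidden cells than there are fully known columns. The cross-products with the known columns then give all hidden cells by linear algebra, for almost every $Z$.

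This separates the possible releases. With $p=22$, as in the experiment of Hall et al. (2011), the numbers of determined cells are as follows.

| Hidden cells | $\hat\beta$ | $\hat\beta,\hat\sigma^2$ | Full report | $Z^TZ$ |
|---|---|---|---|---|
| Three corners of a rectangle | 3 | 3 | 3 | 3 |
| A $5\times6$ rectangle | 0 | 0 | 30 | 30 |
| An $11\times12$ rectangle | 0 | 0 | 0 | 132 |

## 7. Discussion

For generic continuous data, whether regression output determines a cell depends only on the pattern of ownership. The parties can therefore check it before running a protocol, without looking at any confidential value.

The coefficients determine cells only when the hidden cells meet at most $p$ rows. This can happen when one party supplies corrections or missing items and the others pool their knowledge. Hiding further cells so that every hidden cell lies on a cycle removes this disclosure, as it does for tables. Theorem 4 shows that the remedy can fail once standard errors are published.

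These results concern exact identification. An undetermined cell may still be estimated well from prior information, and discreteness may single out one point of a large fiber. Rounded output needs a separate error analysis. For standard errors we prove determination up to finitely many values, and give neither a uniqueness result nor an algorithm. We also leave open the classification for releases of $Z^TZ$.

## Appendix

### A. Proof of Inequality (6)

Rescaling $X$ multiplies $B$ and $R$ by the same factor, so assume $\mathrm{Id}\preceq\Sigma\preceq\kappa\,\mathrm{Id}$. Put $\delta=\hat\beta-\beta$ and $\theta=r/\|r\|$.

The ratio $\delta^T\Sigma\delta/\sigma^2$ is distributed as $\chi^2_p/\chi^2_{n-p+1}$ with independent terms, and $\theta$ is uniform on the sphere. Since $m\le p<n/3$, chi-square tail bounds give
$$\delta^T\Sigma\delta\le\sigma^2,\qquad\|\theta_I\|^2\le\tfrac12, \tag{11}$$
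except with probability exponentially small in $p$. We condition on values of $(\hat\beta,r)$ satisfying (11).

*The conditional law of $X$.* The map $(X,b,r)\mapsto(X,Xb+r,X^Tr)$ has Jacobian $\pm\det(X^TX)$. Replace the last row of $X$ by the coordinate $X^Tr$, and set this coordinate to zero. We find that the parametrization of $(X,y)$ by $\hat\beta$, $r$ and the first $n-1$ rows of $X$ has Jacobian $\det(X^TX)|r_n|^{-p}$ in absolute value.

Also $\|y-X\beta\|^2=\|X\delta\|^2+\|r\|^2$. So the conditional law of $X$ has density proportional to $\det(X^TX)$ with respect to the law $P_0$ of
$$(\mathrm{Id}-\theta\theta^T)\,G_0\,\Sigma_1^{1/2},\qquad\Sigma_1=(\Sigma^{-1}+\delta\delta^T/\sigma^2)^{-1},$$
where $G_0$ is a standard Gaussian matrix.

Under $P_0$, the determinant is a constant times a product of independent variables $\chi^2_{n-1},\dots,\chi^2_{n-p}$. The second moment of the density is therefore $\prod_{i=1}^p(1+2/(n-i))<3$. By Cauchy–Schwarz, an event of $P_0$-probability $\eta$ has conditional probability at most $\sqrt{3\eta}$. We may thus work under $P_0$. By (11), the entries of $X_I$ are then centered and jointly Gaussian, with covariance between $\frac14\mathrm{Id}$ and $\kappa\,\mathrm{Id}$.

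*The bound on $R$.* For a kept block, $u_C/\omega_C$ is a centered Gaussian vector of dimension at most $p^{1/3}$, with covariance at most $\kappa\,\mathrm{Id}$. Gaussian concentration gives $R\le2\sqrt\kappa\,p^{1/6}$, except with probability at most $p\exp(-p^{1/3}/2)$.

*The bound on $B$.* At most $p^{2/3}$ blocks are discarded. By (1), $B$ has at least $m+d$ rows, where
$$d=\lfloor(p-\rho)/2\rfloor>288\sqrt\kappa\,p^{2/3}.$$
The coefficient vectors $(w_j/\omega_C)_{j\in C}$ are orthonormal, so the entries of $B$ have covariance at least $\frac14\mathrm{Id}$. We can therefore write $B=G/2+M$ in law, with $G$ standard Gaussian and independent of $M$.

We project on groups of columns, following an idea of Rudelson and Vershynin (2009). Split the $m$ columns into at most $9p/d$ groups of size at most $d/4$. For a group $J$, choose a $d$-dimensional subspace orthogonal to the columns of $B$ outside $J$ and the columns of $M$ in $J$. It can be chosen independently of the columns of $G$ in $J$. The projection of $Bx$ onto it is $G'x_J/2$, where $G'$ is a $d\times|J|$ standard Gaussian matrix.

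By Davidson and Szarek (2001, Theorem II.13),
$$\Pr\{\sigma_{\min}(G')<\sqrt d-\sqrt{|J|}-t\}\le\exp(-t^2/2).$$
Take $t=\sqrt d/4$. Except with probability at most $p\exp(-d/32)$, every $x$ satisfies
$$\|Bx\|\ge\frac{\sqrt d}8\max_J\|x_J\|\ge\frac d{24\sqrt p}\|x\|.$$
So $\sigma_{\min}(B)>12\sqrt\kappa\,p^{1/6}\ge6R$. ∎

### B. Patterns Satisfying Condition (8)

We show that under (8), almost surely no nonzero $E$ solves (3), (9) and (10). Lemma 1 applies because $m\le2p+1\le n-p$.

For $S\subseteq\{1,\dots,p\}$ of size $s$, let $W_S$ be the $(p+1)\times(s+1)$ matrix with columns $w$ and $h_k$, $k\in S$. For almost every $(\hat\beta,H)$, **any $s+1$ rows of $W_S$ are independent.** Indeed, every minor of a generic symmetric matrix is nonzero, as the Hilbert matrix shows. Expanding along the first column then shows that each maximal minor of $W_S$ is a nonzero affine function of $\hat\beta$. Fix such $w$ and $H$, and fix $r_I$ with no zero entries.

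Use $\xi_k=Z_Ih_k$, $k=1,\dots,p$, as coordinates for $X_I$. Equations (3) and (10) become
$$v^T\xi_k=-r^TEh_k,\qquad(Eh_k)^T\xi_k=0\qquad(k=1,\dots,p).$$
Classify $E$ by the set $S$ of those $k$ for which $Eh_k$ is a multiple of $v$. The linear part of this system has rank $p-s$ if $v=0$, and $2p-s$ otherwise. By Lemma 2, it suffices to bound the dimension of each class of candidates by the corresponding rank.

#### B.1. The Case $v=0$

A solution is then a cycle matrix with $EW_S=0$. Suppose that these matrices form a space of dimension $a\ge1$. It contains a nonzero $E$ that vanishes on $a-1$ of the $\nu$ edges outside a fixed spanning forest. The support of this $E$ has cycle space of dimension at most $\nu-a+1$.

Let the support have $N'$ edges and $m'$ rows. Each of its columns has degree at least two, since $E^Tr=0$. So it has at most $N'/2$ columns, and $m'\ge2$. Each of its rows has degree at least $s+2$, since $EW_S=0$. Its cycle space therefore has dimension at least
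$$N'-m'-N'/2+1\ge m's/2+1\ge s+1.$$
Hence $a\le\nu-s\le p-s$, as required.

#### B.2. The Case $v\ne0$

Now $EW_S=v\alpha^T$ for some $\alpha\in\mathbb R^{s+1}$ with first coordinate one. Subdivide the class according to the support of $v$. Its size $q$ is at least two, by (9).

Let $d_i$ be the number of hidden cells in row $i$. Let $L_i$ be the span of the rows of $W_S$ indexed by the columns of these cells, so that $\dim L_i=\min(d_i,s+1)$. The vector $\alpha$ lies in the intersection of the $L_i$ over the support of $v$. Let $\ell\ge1$ be the dimension of this intersection.

There are $q-1$ parameters for $v$, by (9), and $\ell-1$ for $\alpha$. Given these, row $i$ of $E$ has $(d_i-s-1)_+$ free parameters. So the class has dimension at most
$$\Delta=q+\ell-2+\sum_i(d_i-s-1)_+ .$$
We need $\Delta\le2p-s$. Since $s\le p$ and $N\le2p+1$, it is enough to prove either $\Delta\le p$ or $N\ge\Delta+s+1$.

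*Some row has $d_i>s+1$.* At least $q-1$ other rows have $\dim L_i\ge\ell$. Therefore
$$N\ge\sum_i(d_i-s-1)_++(s+1)+(q-1)\ell\ge\Delta+s+1.$$

*No row has $d_i>s+1$, and $\ell\ge2$.* Since $(q-2)(\ell-2)\ge0$, we have $2\Delta\le q\ell\le N\le2p+1$. So $\Delta\le p$.

*No row has $d_i>s+1$, and $\ell=1$.* Here $\Delta=q-1$, so we may assume $q\ge p+2$. Then $2q>N$, and some row in the support of $v$ has a single hidden cell, say in column $j$. Thus $\alpha$ is proportional to row $j$ of $W_S$. Since $N_j\le p+1$, another row $i$ in the support has no hidden cell in column $j$. Yet $L_i$ contains $\alpha$, so the independence of the rows of $W_S$ forces $d_i\ge s+1$. Hence $N\ge q+s=\Delta+s+1$. ∎
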